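\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\Sr}{\mathcal{D}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hf}{\tfrac12}

\newtheorem{assm}{Assumption}[section]
\newtheorem{thrm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{The convexity of stopping decisions in the problem data with applications to the timing of investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If two investors who use different parameters agree that it is optimal to invest now, must an investor who uses the average of their parameters agree with them? We prove that the answer is yes for the infinite horizon stopping of a geometric Brownian motion with a constant discount rate and any non-negative Borel payoff: the value is a quasi-convex function of the variance, the drift and the discount rate jointly. We also prove a converse. Consider a family of non-explosive one-dimensional diffusions in which the drift moves along a whole line and the discount rate along a half-line, in fixed $C^1$ directions, the latter positive. The value is quasi-convex for all payoffs only if the family is that of geometric Brownian motion, up to a change of state variable and of time. Finally, we show that a small decreasing addition to the discount rate can produce any finite pattern of stopping and waiting as the volatility rises.
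\\\\
{\em Keywords\/}: Optimal stopping, Comparative statics, Quasi-convexity, State-dependent discounting, Real options
\\\\
{\em 2020 Mathematics Subject Classifications\/}: 60G40 (60J60, 91G50, 26B25)
\end{abstract}

\section{Introduction}\label{sec:intro}

An investor who times a project by solving a stopping problem rarely knows the problem's parameters, and so needs to know how the decision depends on them. We take the state of the project to be the diffusion
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\CI=\,]\alpha,\beta[,
\end{equation}
and the value of the opportunity to be
\begin{equation}\label{v}
v(x)=\sup_\tau J(\tau),\qquad
J(\tau)=\E_x\big[e^{-\Lambda_\tau}g(X_\tau)\ind_{\{\tau<\infty\}}\big],\qquad
\Lambda_t=\int_0^t r(X_s)\,ds .
\end{equation}

Johnson~\cite{J} solves problems of this kind by sorting them into six elementary cases according to the sign of
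$$
\Lop g=\hf\sigma^2g''+bg'-rg .
$$
Stopping is ruled out wherever $\Lop g$ is positive, and this test is \emph{linear} in the data $(\sigma^2,b,r)$. It is only a necessary test, however. The actual decision also depends on the payoff at distant states, and on the data through the solutions of $\Lop f=0$. We ask whether the linearity leaves any trace in the actual decision. Specifically, for a fixed payoff and a fixed state, is the set of data for which it is optimal to stop convex?

Most work on the dependence of (\ref{v}) on its data looks for monotonicity. El Karoui, Jeanblanc-Picqu\'e and Shreve~\cite{EJS}, Hobson~\cite{H} and Ekstr\"om~\cite{E} connect monotonicity in the volatility with convexity in the \emph{state}, and Al-Hadad and Palmowski~\cite{AP} study convexity in the state under state-dependent discounting. For general payoffs, Alvarez~\cite{A} shows that volatility raises the value when the fundamental solutions of $\Lop f=0$ are convex. For a geometric Brownian motion, this condition holds exactly when the drift does not exceed the discount rate.

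A second line of work finds failures of monotonicity in variants of the model of McDonald and Siegel~\cite{MS}. For example, Wong~\cite{W} obtains an investment trigger that is U-shaped in the volatility; see also Gryglewicz, Huisman and Kort~\cite{GHK}. These results concern particular payoffs and a single trigger. Klimmek~\cite{K} studies the set of parameters for which immediate stopping is optimal, again when a single threshold is optimal, and gives conditions for it to move monotonically with the state. We know of no earlier result on the shape of this set in the variance, the drift and the discount rate jointly for general payoffs.

We prove three theorems. Theorem~\ref{t:main} answers the question positively for a geometric Brownian motion with constant discounting and every non-negative Borel payoff. Along any line in parameter space the decision can therefore go from waiting to stopping and back to waiting, but it can never return to stopping. Theorem~\ref{t:rigid} shows that, among the two-parameter families described in Assumption~\ref{A4}, this property singles out geometric Brownian motion, up to a change of state variable and of time. Theorem~\ref{t:switch} shows that with a state-dependent discount rate there is no bound on the number of reversals.

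Section~\ref{sec:form} sets out the assumptions and recalls a description of the value function, and Section~\ref{sec:impl} uses this to locate the difficulty. Section~\ref{sec:gbm} treats geometric Brownian motion and Section~\ref{sec:gen} treats general data. Section~\ref{sec:ex} contains two examples with staircase payoffs. An asymptotic lemma is proved in the Appendix.

\section{Problem formulation and preliminary results}\label{sec:form}

The supremum in (\ref{v}) is taken over weak solutions of (\ref{SDE}) and their stopping times. Our conditions on the diffusion and on the discounting are those of~\cite{J}.

\begin{assm}\label{A1}{\rm
The functions $b$ and $\sigma$ are Borel, $\sigma^2$ is strictly positive and locally bounded, $(1+|b|)/\sigma^2$ is locally integrable on $\CI$, and the solution of (\ref{SDE}) does not explode.}
\end{assm}

\begin{assm}\label{A2}{\rm
The function $r$ is Borel, $\inf r>0$, and $r/\sigma^2$ is locally integrable on $\CI$.}
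\end{assm}

A \emph{payoff} is any Borel function $g:\CI\to[0,\infty[$. The sign restriction is harmless, because never stopping pays zero. We allow $v=\infty$, and we write $\Sr=\{v=g\}$ for the stopping region and $\Cr=\CI\setminus\Sr$ for the continuation region.

We use the following standard facts (see \cite[Section II.1]{BS} and \cite[Section 2]{LZ}). The solutions of $\Lop f=0$, which are $C^1$ with locally absolutely continuous derivatives, are spanned by two positive functions $\phi$ and $\psi$ such that
\begin{equation}\label{lim}
\phi'<0<\psi',\qquad \lim_{x\downarrow\alpha}\phi(x)=\lim_{x\uparrow\beta}\psi(x)=\infty .
\end{equation}
For each solution $h$, the process $e^{-\Lambda}h(X)$ is a local martingale. Given $y<x<z$, let $\tau_y$ and $\tau_z$ be the hitting times of $y$ and $z$, and let $\tau_{y,z}=\tau_y\wedge\tau_z$. Then
\begin{equation}\label{J}
J(\tau_y)=g(y)\frac{\phi(x)}{\phi(y)},\qquad
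J(\tau_z)=g(z)\frac{\psi(x)}{\psi(z)},\qquad
J(\tau_{y,z})=h(x),
\end{equation}
where $h$ is the solution that agrees with $g$ at $y$ and at $z$.

The next lemma is a form of a known description of the value function; see Beibel and Lerche~\cite{BL}, Dayanik and Karatzas~\cite{DK}, Christensen and Irle~\cite{CI} and Lamberton and Zervos \cite[Theorem 13]{LZ}. We include its short proof.

\begin{lem}\label{l:two}
Suppose that Assumptions \ref{A1}--\ref{A2} hold, and let $x\in\CI$ and $K>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $v(x)\le K$.
\item $g(x)\le K$, and the three quantities in (\ref{J}) are at most $K$ for all $y<x<z$.
\item There are $A,B\ge0$ such that $A\phi+B\psi\ge g$ on $\CI$ and $A\phi(x)+B\psi(x)=K$.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly (a) implies (b). Also, (c) implies (a), because a non-negative local martingale is a supermartingale.

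Assume (b), normalise so that $\phi(x)=\psi(x)=1$, and put $h_t=K((1-t)\phi+t\psi)$ for $t\in\R$. For $z>x$, the value $h_t(z)$ is strictly increasing in $t$, so $h_t(z)\ge g(z)$ exactly when $t\ge t_z$, for some real $t_z$. Likewise, for $y<x$, we have $h_t(y)\ge g(y)$ exactly when $t\le t_y$. The bounds on $J(\tau_z)$ and $J(\tau_y)$ say that $t_z\le1$ and $t_y\ge0$. If $t_y<t<t_z$, then $g>h_t$ at both $y$ and $z$, which gives $J(\tau_{y,z})>h_t(x)=K$. Hence $t_z\le t_y$ for all $y<x<z$. There is therefore a $t\in[0,1]$ with $\sup_z t_z\le t\le\inf_y t_y$, and $h_t$ is as required in (c).
\end{proof}

In particular, for $x<z$ and $0\le K_1\le K_2$,
\begin{equation}\label{stair}
g=K_1\ind_{[x,z[}+K_2\ind_{[z,\beta[}
\quad\text{gives}\quad
v(x)=\max\Big\{K_1,\;K_2\frac{\psi(x)}{\psi(z)}\Big\},
\end{equation}
since the multiple of $\psi$ that takes this value at $x$ dominates $g$.

A function $F$ on a convex set is \emph{quasi-convex} if
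$$
F\big((1-t)\theta_0+t\theta_1\big)\le\max\{F(\theta_0),F(\theta_1)\},\qquad t\in[0,1],
$$
or, equivalently, if its sublevel sets are convex. It is \emph{quasi-concave} if $-F$ is quasi-convex.

\section{Implications for geometric Brownian motion}\label{sec:impl}

In this section and the next, $\CI=\,]0,\infty[$,
$$
dX_t=bX_t\,dt+\sigma X_t\,dW_t,
$$
and $\sigma$, $b$ and $r$ are constants. We write
$$
\theta=(\sigma^2,b,r)\in\Theta:=\,]0,\infty[\,\times\R\times\,]0,\infty[
$$
and indicate dependence on $\theta$ by a subscript. Here $\phi(x)=x^m$ and $\psi(x)=x^n$, where $m<0<n$ are the roots of
$$
Q_\theta(k)=\hf\sigma^2k(k-1)+bk-r .
$$

Multiplying $\theta$ by a positive constant leaves $m$ and $n$ unchanged. By Lemma~\ref{l:two}, it also leaves $v_\theta$ unchanged. The same lemma shows that $\theta\mapsto v_\theta(x)$ is a supremum of continuous functions, and so is lower semicontinuous.

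In Cases III--V of~\cite{J}, which correspond to call, put and butterfly payoffs, an investor who waits does so until a single level is reached. Such rules are easy to handle. For $k>0$, the inequality $n\ge k$ is equivalent to $Q_\theta(k)\le0$. For $k<0$, the inequality $m\le k$ is equivalent to $Q_\theta(k)\le0$. As $Q_\theta(k)$ is linear in $\theta$, it follows that, for $y<x<z$,
\begin{equation}\label{one}
J_\theta(\tau_y)=g(y)(x/y)^m\quad\text{and}\quad J_\theta(\tau_z)=g(z)(x/z)^n
\quad\text{are quasi-convex in }\theta .
\end{equation}

The difficulty lies in Case VI, where the investor waits for the exit from an interval. The function $\theta\mapsto J_\theta(\tau_{y,z})$ is \emph{not} quasi-convex in general (see Remark~\ref{r:abs}), so we cannot simply take a supremum over rules. We shall show that it has the right curvature wherever $\tau_{y,z}$ does better than both $\tau_y$ and $\tau_z$, and that this is enough.

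\section{The solution for geometric Brownian motion}\label{sec:gbm}

We begin with the curvature estimate.

\begin{lem}\label{l:key}
Let $y<x<z$ and $\theta=(1,b,r)\in\Theta$. Suppose that $g$ agrees at $y$ and at $z$ with $A\phi_\theta+B\psi_\theta$, where $A,B>0$. Given $(b',r')\ne(0,0)$, define, for $t$ near $0$,
$$
F(t)=J_{(1,\,b+tb',\,r+tr')}(\tau_{y,z}).
$$
If $F'(0)=0$, then $F''(0)>0$.
\end{lem}

\begin{proof}
Normalise so that $\phi_\theta(x)=\psi_\theta(x)=1$. Put $\nu=b-\hf$ and $\gamma=\sqrt{\nu^2+2r}$, so that $m=-\nu-\gamma$ and $n=-\nu+\gamma$. Let $W$ be a standard Brownian motion started at $0$, and let $T$ be its exit time from $]\xi_-,\xi_+[$, where $\xi_-=\ln(y/x)$ and $\xi_+=\ln(z/x)$. At $\xi=\xi_\pm$ we have
$$
e^{\nu\xi}g(xe^\xi)=H(\xi):=Ae^{-\gamma\xi}+Be^{\gamma\xi}.
$$
Set $N_s=e^{-\gamma^2s/2}H(W_s)$. By Girsanov's theorem,
$$
F(t)=\E\Big[N_T\exp\Big(tb'(W_T-\nu T)-tr'T-\hf t^2b'^2T\Big)\Big].
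$$
We may differentiate under the expectation, because $W_T$ is bounded and $N_T$ decays exponentially in $T$. If $b'=0$, then $F'(0)=-r'\E[N_TT]\ne0$. So, after rescaling $t$, we may take $b'=1$. With $\kappa=\nu+r'$ and $Z_s=W_s-\kappa s$, we then have
$$
F'(0)=\E[N_TZ_T],\qquad F''(0)=\E\big[N_T(Z_T^2-T)\big].
$$

Let $f=H'-\kappa H$. Since $dN_s=e^{-\gamma^2s/2}H'(W_s)\,dW_s$ and $d(Z_s^2-s)=2Z_s\,dZ_s$, integration by parts gives
\begin{equation}\label{ito}
F'(0)=\E\int_0^Te^{-\gamma^2s/2}f(W_s)\,ds,\qquad
F''(0)=2\,\E\int_0^Te^{-\gamma^2s/2}Z_sf(W_s)\,ds .
\end{equation}
The stochastic integrals have mean zero because, up to time $T$, their integrands are bounded by a multiple of $(1+s)^2e^{-\gamma^2s/2}$.

For any fixed bounded Borel function $j$,
$$
\E\int_0^Te^{-\gamma^2s/2}j(W_s)\,ds=\int_{\xi_-}^{\xi_+}j\,G\,d\xi,
$$
where $G$ is the Green function
$$
G(\xi)=\frac{2\sinh\big(\gamma((\xi\wedge0)-\xi_-)\big)\,\sinh\big(\gamma(\xi_+-(\xi\vee0))\big)}{\gamma\sinh\big(\gamma(\xi_+-\xi_-)\big)} .
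$$
Differentiating in $\gamma$, with $j$ held fixed, we obtain
$$
\E\int_0^Ts\,e^{-\gamma^2s/2}j(W_s)\,ds=-\frac1\gamma\int_{\xi_-}^{\xi_+}j\,\partial_\gamma G\,d\xi .
$$
Thus (\ref{ito}) becomes
\begin{equation}\label{cov}
F'(0)=\int_{\xi_-}^{\xi_+}fG\,d\xi,\qquad
F''(0)=2\int_{\xi_-}^{\xi_+}fMG\,d\xi,\qquad
M(\xi):=\xi+\frac\kappa\gamma\,\partial_\gamma\ln G(\xi).
\end{equation}

Now suppose that $F'(0)=0$. Then $f$ vanishes at some $\xi_0\in\,]\xi_-,\xi_+[$. Because $A,B>0$, the function $H'/H$ is strictly increasing and takes values in $]-\gamma,\gamma[$. Therefore $|\kappa|<\gamma$, and $f(\xi)$ has the sign of $\xi-\xi_0$.

The function $M$ is continuous and, with $\chi(w)=w\coth w$,
$$
M'(\xi)=\begin{cases}
1+\dfrac\kappa\gamma\,\chi'\big(\gamma(\xi-\xi_-)\big),&\text{if }\xi<0,\\[2ex]
1-\dfrac\kappa\gamma\,\chi'\big(\gamma(\xi_+-\xi)\big),&\text{if }\xi>0.
\end{cases}
$$
For $w>0$ we have
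$$
0<\chi'(w)=\frac{\sinh w\cosh w-w}{\sinh^2w}<1,
$$
the two inequalities being equivalent to $\sinh2w>2w$ and $1-e^{-2w}<2w$. Hence $M$ is strictly increasing. As in the proof of Chebyshev's integral inequality, (\ref{cov}) now gives
$$
F''(0)=2\int_{\xi_-}^{\xi_+}f(\xi)\big(M(\xi)-M(\xi_0)\big)G(\xi)\,d\xi>0 .
$$
\end{proof}

\begin{thrm}\label{t:main}
Let $X$ be a geometric Brownian motion and let the discount rate be constant. For every Borel payoff $g\ge0$ and every $x>0$, the function $\theta\mapsto v_\theta(x)\in[0,\infty]$ is quasi-convex on $\Theta$. In particular,
$$
\Theta_x:=\{\theta\in\Theta\mid x\in\Sr_\theta\}
$$
is a convex cone, possibly empty, and it is closed relative to $\Theta$.
\end{thrm}

\begin{proof}
Let $K\in\,]0,\infty[$ and suppose that $v_{\theta_0}(x)\le K$ and $v_{\theta_1}(x)\le K$. We must show that $v_{\theta_t}(x)\le K$, where $\theta_t=(1-t)\theta_0+t\theta_1$ and $t\in[0,1]$. The map $\theta\mapsto\theta/\sigma^2$ preserves $v$ and sends segments to segments or points. We may therefore assume that $\sigma^2=1$ along the segment and that $\theta_0\ne\theta_1$.

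We check condition (b) of Lemma~\ref{l:two}. Certainly $g(x)\le K$. Fix $y<x<z$. By (\ref{one}),
\begin{equation}\label{oneK}
J_{\theta_t}(\tau_y)\le K\quad\text{and}\quad J_{\theta_t}(\tau_z)\le K,\qquad t\in[0,1].
\end{equation}
Suppose that the smooth function $F(t)=J_{\theta_t}(\tau_{y,z})$ has maximum $K^*>K$ on $[0,1]$. The maximum is then attained at an interior point $t^*$.

Work at the parameter $\theta_{t^*}$, normalise so that $\phi(x)=\psi(x)=1$, and let $A\phi+B\psi$ agree with $g$ at $y$ and $z$. By (\ref{J}), $A+B=K^*$. If $A\le0$, then
$$
g(z)=K^*\psi(z)+A\big(\phi(z)-\psi(z)\big)\ge K^*\psi(z),
$$
so $J_{\theta_{t^*}}(\tau_z)\ge K^*$, contrary to (\ref{oneK}). Hence $A>0$, and the same argument at $y$ gives $B>0$. Since $F'(t^*)=0$, Lemma~\ref{l:key} yields $F''(t^*)>0$, which is impossible at a maximum. Thus $F\le K$, and $v_{\theta_t}(x)\le K$ follows.

Finally, $\Theta_x=\{\theta\mid v_\theta(x)\le g(x)\}$ is a sublevel set of a function that is quasi-convex, lower semicontinuous and invariant under scaling.
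\end{proof}

\begin{cor}\label{c:main}
In the setting of Theorem~\ref{t:main}, the following hold.
\begin{enumerate}[(a)]
\item Along any line in $\Theta$, the parameters for which it is optimal to stop at $x$ form an interval, possibly empty.
\item If $\theta$ is in the convex hull of $\theta_1,\dots,\theta_N\in\Theta$, then
$$
v_\theta\le\max_iv_{\theta_i}\qquad\text{and}\qquad\Cr_\theta\subseteq\bigcup_i\Cr_{\theta_i}.
$$
\item There is a set $\mathcal K\subseteq\R^2$, depending only on $g$ and $x$, such that
$$
x\in\Sr_\theta\quad\Longleftrightarrow\quad\hf\sigma^2k_2+bk_1-r\le0\ \text{ for all }(k_1,k_2)\in\mathcal K .
$$
\item Let $b=b_0-\kappa_1\sigma$ and $r=r_0+\kappa_2\sigma$, where $r_0>0$ and $\kappa_1,\kappa_2\ge0$. If $\kappa_1>0$, suppose also that $g$ is non-decreasing. Then $v(x)$ is a quasi-convex function of $\sigma>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (a) and (b) are immediate.

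For (c), let $R(b)=\inf\{r>0\mid(1,b,r)\in\Theta_x\}\in[0,\infty]$. The set $\Theta_x$ is convex and relatively closed, and a point stays in it when $r$ is increased. Hence $R$ is convex and lower semicontinuous, and $\theta\in\Theta_x$ exactly when $r/\sigma^2\ge R(b/\sigma^2)$. Take $\mathcal K$ to be the set of pairs for which $b\mapsto\hf k_2+bk_1$ is a minorant of $R$.

For (d), note that $b$ is convex and $r$ is concave as a function of $\sigma^2$. At an intermediate variance, $b$ therefore lies below its chord and $r$ lies above its chord. The value is non-increasing in $r$. When $g$ is non-decreasing, it is also non-decreasing in $b$, by pathwise comparison. So the value is at most its value on the chord, to which the theorem applies.
\end{proof}

\begin{rem}{\rm
If $g$ is $C^2$ and positive near $x$, the test $\Lop g(x)\le0$ is a single inequality of the form in (c), with $k_1=xg'(x)/g(x)$ and $k_2=x^2g''(x)/g(x)$. Part (c) says that the exact criterion is a family of tests of the same form. Part (b) says that, to confirm a decision to invest over a box of parameter values, it is enough to check the eight corners. Under (d), if $\Sr=[x^*(\sigma),\infty[$ for each $\sigma$, then $x^*$ is quasi-convex. Such a trigger is thus monotone or U-shaped, the latter being the shape found in~\cite{W}.}
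\end{rem}

\begin{rem}{\rm
Quasi-convexity cannot be replaced by convexity. For $g=\ind_{[z,\infty[}$ and $x<z$, the value $(x/z)^n$ is a bounded, non-constant function of $b\in\R$.}
\end{rem}

\section{The solution for general diffusions and discount rates}\label{sec:gen}

We return to the general data of Section~\ref{sec:form} and ask which other models share this property. If only the discount rate varies, $v(x)$ is convex in it for every diffusion, since each $J(\tau)$ is. The question has content once the drift varies as well, and so we consider the following families.

\begin{assm}\label{A4}{\rm
The function $\sigma$ is fixed and
$$
b=b_0+\mu b_1,\qquad r=r_0+\lambda r_1,\qquad(\mu,\lambda)\in\R\times\,]0,\infty[ .
$$
Here $b_0$ and $r_0$ are Borel functions, $b_1$ and $r_1$ are $C^1$, $r_1>0$, and $b_1$ is not identically zero. Assumptions \ref{A1}--\ref{A2} hold for every $(\mu,\lambda)$.}
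\end{assm}

On an interval where $b_1\ne0$, let $p$ be a primitive of $r_1/b_1$ and define
\begin{equation}\label{acr}
a=\frac{\sigma^2(p')^2}{2r_1},\qquad c=\frac{\hf\sigma^2p''+b_0p'}{r_1},\qquad\rho=\frac{r_0}{r_1}\ge0 .
\end{equation}
Dividing by $r_1$ is a change of time. After this change, and in the variable $y=p(x)$, the equation $\Lop f=0$ reads
\begin{equation}\label{ode}
af''+(c+\mu)f'=(\rho+\lambda)f .
\end{equation}
The function $a$ is positive and locally bounded, and $(1+|c|+\rho)/a$ is locally integrable. In particular, $c$ and $\rho$ are locally integrable.

\begin{thrm}\label{t:rigid}
Under Assumption~\ref{A4}, the following are equivalent.
\begin{enumerate}[(i)]
\item For every payoff and every $x\in\CI$, the value $v(x)$ is quasi-convex in $(\mu,\lambda)$.
\item The same is true for the payoffs $\ind_{[z,\beta[}$ and $\ind_{]\alpha,z]}$, $z\in\CI$.
\item The function $b_1$ has no zero, $p$ maps $\CI$ onto $\R$, and $a$, $c$ and $\rho$ are almost everywhere constant.
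\end{enumerate}
\end{thrm}

\begin{proof}
Plainly (i) implies (ii).

Assume (iii). The positive monotone solutions of (\ref{ode}) on $\R$ are the positive multiples of $e^{my}$ and $e^{ny}$, where $m$ and $n$ correspond to $\theta=(2a,\,a+c+\mu,\,\rho+\lambda)$. By Lemma~\ref{l:two}(c), $v(x)$ equals the value at $e^{p(x)}$ of the problem in Section~\ref{sec:gbm} with this $\theta$ and the payoff $g\circ p^{-1}\circ\ln$. As $\theta$ is affine in $(\mu,\lambda)$, Theorem~\ref{t:main} gives (i).

Now assume (ii). Let $\CI_0$ be a component of $\{b_1\ne0\}$. Changing the signs of $b_1$ and $\mu$ if necessary, we take $b_1>0$ on $\CI_0$. We regard $a,c,\rho,\phi,\psi$ as functions on $\CJ=p(\CI_0)$. The function $u=\psi'/\psi>0$ satisfies
\begin{equation}\label{ric}
a(u'+u^2)+(c+\mu)u=\rho+\lambda .
\end{equation}
Given $y<z$ in $\CJ$, a bar will denote the average over $[y,z]$. We have $\psi(y)/\psi(z)=e^{-(z-y)\bar u}$, so (\ref{stair}) and (ii) show that $\bar u$ is quasi-concave in $(\mu,\lambda)$.

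Put $V_k=ak^2+ck-\rho$. By Lemma~\ref{l:asy} in the Appendix, for all $k>0$ and $\ell\in\R$,
\begin{equation}\label{asy}
\mu(u-k)\to\ell-V_k\ \text{ in }L^1_{\rm loc}(\CJ),\quad\text{as }\mu\to\infty\text{ with }\lambda=k\mu+\ell .
\end{equation}
Everything that we deduce about $\psi$ has a counterpart for $\phi$. Indeed, $\phi(-y)$ is an increasing solution of (\ref{ode}) on $-\CJ$, with $a(y),c(y),\rho(y),\mu$ replaced by $a(-y),-c(-y),\rho(-y),-\mu$. We refer to this as reflection.

\medskip\noindent\textbf{Step 1: an inequality between averages.} We claim that, for all $y<z$ and all $(\mu,\lambda)$,
\begin{equation}\label{avg}
\bar a\,\bar u^2+(\bar c+\mu)\,\bar u\le\bar\rho+\lambda .
\end{equation}
Fix $(\mu_0,\lambda_0)$, let $k$ be the value of $\bar u$ there, and put $\ell_0=\lambda_0-k\mu_0$. The claim is that $\ell_0\ge\bar V_k$. If this fails, choose $\ell>\bar V_k$ such that $\ell'=(\ell+\ell_0)/2<\bar V_k$, and write $\mu'=(\mu+\mu_0)/2$. For large $\mu$, (\ref{asy}) gives $\bar u>k$ at $(\mu,k\mu+\ell)$ and $\bar u<k$ at $(\mu',k\mu'+\ell')$. The second point is midway between the first and $(\mu_0,\lambda_0)$, which contradicts quasi-concavity.

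\medskip\noindent\textbf{Step 2: $a$ and $\rho$ are constant, and $\CI_0=\CI$.} Letting $z\downarrow y$ in (\ref{avg}) gives $au^2+(c+\mu)u\le\rho+\lambda$ almost everywhere. By (\ref{ric}),
\begin{equation}\label{mono}
u\text{ is non-decreasing, for every }(\mu,\lambda).
\end{equation}
Up to null sets, monotonicity is preserved by limits in $L^1_{\rm loc}$. Hence (\ref{asy}) shows that $V_k$ is non-increasing for every $k>0$. By reflection, $V_{-k}$ is non-decreasing. Now $V_{\pm k}/k^2\to a$ as $k\to\infty$, while $V_{\pm k}\to-\rho$ as $k\downarrow0$. After modification on a null set, $a$ and $\rho$ are therefore constant and $c$ is non-increasing.

By (\ref{acr}), $\sigma^2=2ab_1^2/r_1$ almost everywhere on $\CI_0$. If $\CI_0$ had an endpoint $x_0\in\CI$, then $b_1(x_0)=0$, and so $\sigma^2(x)\le C(x-x_0)^2$ for almost all nearby $x\in\CI_0$. This contradicts the local integrability of $1/\sigma^2$. Thus $\CI_0=\CI$.

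\medskip\noindent\textbf{Step 3: $\CJ=\R$.} Suppose that $y_*=\inf\CJ$ is finite. Take $(\mu,\lambda)=(0,1)$, fix $z$, and let $y\downarrow y_*$. Then $\bar u$ stays bounded away from zero, so (\ref{avg}) shows that $\bar c$ stays bounded above. Being non-increasing, $c$ is integrable on $]y_*,z]$. By Gronwall's inequality, every solution of (\ref{ode}) is then bounded on $]y_*,z]$, contrary to (\ref{lim}). Reflection deals with the other endpoint.

\medskip\noindent\textbf{Step 4: $c$ is constant.} Integrating (\ref{ric}) over $[y,z]$ and comparing with (\ref{avg}), we find that
$$
a\big(u(z)-u(y)\big)+a\int_y^z(u-\bar u)^2+\int_y^z(c-\bar c)\,u\ge0 .
$$
Take $\lambda=\mu+a-\rho$ with $\mu$ large, and put $w=\mu(u-1)$. Then
$$
a\big(w(z)-w(y)\big)+\frac a\mu\int_y^z(w-\bar w)^2+\int_y^z(c-\bar c)\,w\ge0 .
$$
By (\ref{asy}), $w\to-c$ in $L^1_{\rm loc}$ as $\mu\to\infty$. The functions $w$ are monotone, by (\ref{mono}). They are therefore locally uniformly bounded for large $\mu$, and they converge at every continuity point of $c$. For continuity points $y<z$ we obtain
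\begin{equation}\label{var}
\int_y^z(c-\bar c)^2\le a\big(c(y)-c(z)\big).
\end{equation}
Let $D(t)=c(-t)-c(t)\ge0$ and $S(t)=\int_0^tD^2$, for $t>0$. Apply (\ref{var}) on $[-t,t]$, and use
$$
D(s)^2\le2\big(c(-s)-\bar c\big)^2+2\big(c(s)-\bar c\big)^2 .
$$
This gives $S(t)\le2aD(t)$, and hence $S'\ge S^2/(4a^2)$, for almost all $t>0$. If $S(t_0)>0$, then $(1/S)'\le-1/(4a^2)$ almost everywhere on $[t_0,\infty[$, which is impossible for a positive function. Therefore $D=0$ almost everywhere, and the monotone function $c$ is constant.
\end{proof}

\begin{rem}{\rm
With $r=\lambda$, condition (iii) fails for the Ornstein--Uhlenbeck process with drift $\mu-x$, for the geometric Ornstein--Uhlenbeck process with drift $(\mu-x)x$, and for the Cox--Ingersoll--Ross process with drift $\kappa+\mu x$, where $2\kappa\ge\sigma^2$. It also fails for a geometric Brownian motion with drift $\mu x$ and $r=r_0(x)+\lambda$, unless $r_0$ is almost everywhere constant. By (\ref{stair}) and its mirror image, each of these models has a two-step staircase payoff for which two investors stop at some state while their average waits.}
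\end{rem}

\begin{rem}\label{r:abs}{\rm
The derivation of (\ref{mono}) uses only that $\psi$ is a positive increasing solution whose ratios are quasi-convex. For a geometric Brownian motion with $g(1)=0$ and $g(z)=1$, we have
$$
J_\theta(\tau_{1,z})=\frac{x^n-x^m}{z^n-z^m},\qquad 1<x<z .
$$
The logarithm of $x^n-x^m$ is strictly concave in $\ln x$, so (\ref{mono}) fails for this solution. Hence $J_\theta(\tau_{1,z})$ is not quasi-convex in $\theta$ for some $1<x<z$. In particular, Theorem~\ref{t:main} does not survive the introduction of an absorbing barrier.}
\end{rem}

Theorem~\ref{t:rigid} does not say how badly convexity can fail. The next result shows that, once the discount rate depends on the state, no bound on the number of reversals remains. This is so even when the addition to the rate is small and decreasing, as a default intensity would be.

\begin{thrm}\label{t:switch}
Let $b>0$, $0<\sigma_1<\dots<\sigma_N$, $U\subseteq\{1,\dots,N\}$ and $\varepsilon_0>0$. There are a smooth, strictly decreasing function $r:\,]0,\infty[\,\to\,]b,b+\varepsilon_0[$ and a constant $K>2$ with the following property. For the geometric Brownian motion with drift $b$ and volatility $\sigma_i$, the discount rate $r$, and the payoff
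$$
g=\ind_{[1,2[}+K\ind_{[2,\infty[},
$$
it is optimal to stop at $x=1$ if and only if $i\in U$.
\end{thrm}

\begin{proof}
We look for $r=b+\varepsilon q$, with $q$ bounded, smooth, positive and strictly decreasing. Start at $x=1$ and let $\tau$ be the hitting time of $2$. The martingale $e^{-bt}X_t$ is bounded up to $\tau$ and tends to zero on $\{\tau=\infty\}$. Thus $\E[2e^{-b\tau}\mid\mathcal F_t]=e^{-bt}X_t$ on $\{t<\tau\}$, and in particular $\E e^{-b\tau}=\hf$. As $t^2e^{-bt}$ is bounded, Taylor's formula and Fubini's theorem give
\begin{equation}\label{pert}
2\,\frac{\psi(1)}{\psi(2)}=2\,\E e^{-\Lambda_\tau}=1-\varepsilon I_i(q)+O(\varepsilon^2),\qquad
I_i(q):=\E\int_0^\tau e^{-bt}X_t\,q(X_t)\,dt,
\end{equation}
where the volatility is $\sigma_i$.

For the unbounded function $q_0(x)=1/x$ we have $I_i(q_0)=1/(2b)$, whatever the volatility. We perturb this function. At the constant discount rate $b$, the fundamental solutions are $x$ and $x^{-2b/\sigma_i^2}$. The usual formula for the Green function therefore gives, for $\zeta\in C_c^\infty(]\hf,1[)$,
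$$
I_i(\zeta)=C_i\int_{1/2}^1x^{2b/\sigma_i^2}\zeta(x)\,dx,\qquad C_i>0 .
$$
Distinct powers are linearly independent, so we can choose $\zeta$ with $I_i(\zeta)=1$ for $i\in U$ and $I_i(\zeta)=-1$ for $i\notin U$. Fix $\delta>0$ with $\delta\max|\zeta'|<\frac14$, and let
$$
q(x)=\frac1{x+\eta}+\delta\zeta(x),\qquad 0<\eta\le1 .
$$
This function is bounded, smooth and strictly decreasing. It tends to zero at infinity, and so it is positive. By monotone convergence, $I_i(q)\to1/(2b)+\delta I_i(\zeta)$ as $\eta\downarrow0$. Fix $\eta$ so small that $I_i(q)-1/(2b)$ has the sign of $I_i(\zeta)$ for every $i$.

Finally, take $K=2+\varepsilon/b$. By (\ref{pert}),
$$
K\frac{\psi(1)}{\psi(2)}=1-\varepsilon\Big(I_i(q)-\frac1{2b}\Big)+O(\varepsilon^2).
$$
For small $\varepsilon>0$, we have $r<b+\varepsilon_0$, and this quantity is less than $1$ for $i\in U$ and greater than $1$ for $i\notin U$. The result follows from (\ref{stair}).
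\end{proof}

\section{Examples}\label{sec:ex}

Both examples use a geometric Brownian motion with constant discounting, and staircase payoffs of the kind studied by Bronstein et al.~\cite{BHPZ}.

We first revisit the two staircases in \cite[Section 5]{J}. They vanish below $2$ and jump at $2,4,6,8,10$, where they take the values $g_1(x)=x^2/4$ and $g_2(x)=x$. Each lies below a multiple of $x^k$, with $k=2$ and $k=1$ respectively, and touches it at the jumps. If $Q_\theta(k)\le0$, then $e^{-rt}X_t^k$ is a supermartingale, and every jump point is in $\Sr_\theta$. If $Q_\theta(k)>0$, then $n<k$, and waiting for the level $10$ is better than stopping at any lower jump. For $x\in\{2,4,6,8\}$ we conclude that
$$
\Theta_x=\{\sigma^2+2b\le r\}\ \text{ for }g_1,\qquad
\Theta_x=\{b\le r\}\ \text{ for }g_2 .
$$
The point $\theta=(0.04,0,0.01)$ used in~\cite{J} lies in the second of these cones and outside the first. This accounts for the contrast between the two solutions found there.

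The second example shows that the two reversals allowed by Corollary~\ref{c:main}(a) can both occur when only the volatility varies. Take $b=0.02$, $r=0.01$ and
$$
g(x)=\begin{cases}
0,&\text{if }x<1,\\
2,&\text{if }1\le x<8,\\
3,&\text{if }8\le x<27,\\
6,&\text{if }27\le x,
\end{cases}
$$
and consider the decision at $x=8$.

As $\sigma\downarrow0$ we have $n\to\hf$, so $J(\tau_{27})\to6\sqrt{8/27}>3$. The investor waits, because the drift carries the state to the top step soon enough.

At $\sigma^2=0.03$ the roots are $m=-1$ and $n=\frac23$. The solution
$$
h(x)=\tfrac23\big(4x^{-1}+x^{2/3}\big)
$$
has $h(8)=3$ and $h(27)>6$, and it increases on $[8,\infty[$. For $x\ge1$, the inequality of arithmetic and geometric means gives
$$
h(x)\ge\tfrac23\big(4x^{-1}+\hf\sqrt x+\hf\sqrt x\big)\ge2 .
$$
Thus $h\ge g$, and by Lemma~\ref{l:two} the investor stops.

As $\sigma\to\infty$ we have $m\to0$ and $n\to1$. Hence $J(\tau_{1,27})$ tends to the value at $8$ of the chord through $(1,2)$ and $(27,6)$, which is $40/13>3$. The investor waits again, this time for the exit from an interval.

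By Theorem~\ref{t:main}, the variances for which it is optimal to stop at $8$ form a single compact interval in $]0,\infty[$, which contains $0.03$.

\appendix
\section{The limit appearing in (\ref{asy})}

\begin{lem}\label{l:asy}
Let $a>0$, $c$ and $\rho\ge0$ be Borel functions on an open interval $\CJ$, with $a$ locally bounded and $(1+|c|+\rho)/a$ locally integrable. Fix $k>0$ and $\ell\in\R$. For each large $\mu$, let $\psi_\mu$ be a positive increasing solution of (\ref{ode}) with $\lambda=k\mu+\ell$, and let $u_\mu=\psi_\mu'/\psi_\mu$. Then, as $\mu\to\infty$,
$$
\mu(u_\mu-k)\to\ell-(ak^2+ck-\rho)\quad\text{in }L^1_{\rm loc}(\CJ).
$$
\end{lem}

\begin{proof}
Fix $y_0<y_1<y_2<y_3$ in $\CJ$, and define
$$
\Xi(y)=\int_{y_0}^y\frac{ds}{a(s)},\qquad P(y)=\exp\int_{y_0}^y\frac{c(s)}{a(s)}\,ds .
$$

We first bound $u_\mu$. Equation (\ref{ode}) can be written as
$$
\big(Pe^{\mu\Xi}\psi_\mu'\big)'=Pe^{\mu\Xi}\,\frac{\rho+\lambda}{a}\,\psi_\mu .
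$$
By the mean value theorem, there is a point of $[y_0,y_1]$ at which $\psi_\mu'\le\psi_\mu(y_1)/(y_1-y_0)$. Integrate from that point to $y\in[y_1,y_3]$, and divide by $Pe^{\mu\Xi}\psi_\mu$ evaluated at $y$. Since $\psi_\mu$ and $\Xi$ are increasing,
$$
0\le u_\mu(y)\le\frac{\max P}{\min P}\left(\frac1{y_1-y_0}+\int_{y_0}^{y_3}\frac\rho a+\frac\lambda\mu\right),
$$
where the extrema are over $[y_0,y_3]$. So $u_\mu$ is bounded on $[y_1,y_3]$, uniformly for large $\mu$.

Next, (\ref{ric}) says that
$$
a\,u_\mu'+\mu(u_\mu-k)=F_\mu:=\ell+\rho-cu_\mu-au_\mu^2 .
$$
Consequently, for $y\in[y_1,y_3]$,
\begin{equation}\label{duh}
u_\mu(y)-k=\big(u_\mu(y_1)-k\big)e^{-\mu(\Xi(y)-\Xi(y_1))}
+\int_{y_1}^ye^{-\mu(\Xi(y)-\Xi(s))}F_\mu(s)\,d\Xi(s).
\end{equation}
On $[y_1,y_3]$, $|F_\mu|$ is bounded by a fixed multiple of $1+\rho+|c|+a$, which is $d\Xi$-integrable. Dominated convergence in (\ref{duh}) gives $u_\mu(y)\to k$ for $y\in\,]y_1,y_3]$. A second use of dominated convergence gives
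$$
F_\mu\to F:=\ell+\rho-ck-ak^2\quad\text{in }L^1([y_1,y_3],d\Xi).
$$

Now multiply (\ref{duh}) by $\mu$. The first term on the right tends to zero uniformly on $[y_2,y_3]$. In the variable $\Xi$, the second term is the convolution of $F_\mu\ind_{[y_1,y_3]}$ with the approximate identity $\mu e^{-\mu t}\ind_{\{t>0\}}$. It therefore tends to $F$ in $L^1([y_1,y_3],d\Xi)$. As $dy=a\,d\Xi$ and $a$ is locally bounded, $\mu(u_\mu-k)\to F$ in $L^1([y_2,y_3],dy)$. The interval $[y_2,y_3]\subset\CJ$ was arbitrary, so the proof is complete.
\end{proof}

\end{document}
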